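\documentclass[english,parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,enumitem,hyperref}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large\bfseries The order one half is sharp for the time discretization\\
of a quasilinear parabolic control problem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\textbf{Abstract.}
We study the implicit Euler method for the optimal control of the gradient flow
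$\partial_ty-\nabla\cdot A'(\nabla y)+\psi'(y)=u$ with a terminal cost.
Under the assumptions of Blank and Meisinger, who proved convergence without a rate, optimal values and final states converge with order $1/2$.
For linear and semilinear equations, parabolic smoothing raises the order at the final time essentially to one. We show that this fails in the quasilinear case.
Given $\beta>1/2$ and a nonnegative polynomial potential, such as the double well, we construct on a square a smooth strongly convex $A$ with bounded Hessian, an analytic target, and an open ball of Lipschitz initial values with two properties on uniform time grids.
For no initial value in the ball can an optimal control be approximated with order $\beta$ by piecewise constant functions.
For a dense $G_\delta$ subset of the ball, neither the optimal values nor the uncontrolled final states converge with order $\beta$.
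The function $A$ depends on $\beta$ and is not homogeneous. The examples extend to suitable boxes in every dimension $d\ge2$.
\end{abstract}

\noindent\textbf{Key words.} quasilinear parabolic equation, Allen--Cahn equation, optimal control, implicit discretization, nonsmooth data, lower bound

\noindent\textbf{AMS subject classification.} 35K59, 49J20, 49M25, 65M12, 65M15

\section{The optimization problem}\label{sec:intro}

Phase field models of crystal growth lead to the $L^2$-gradient flow of the energy
$\mathcal E(y)=\int_\Omega A(\nabla y)+\psi(y)$, where $A$ describes the anisotropy and $\psi$ is a potential.
Blank and Meisinger \cite{BM} steer this flow by a distributed control.
For a bounded Lipschitz domain $\Omega\subset\R^d$, numbers $T,\lambda>0$, the cylinder $Q=(0,T)\times\Omega$ and a target $y_\Omega\in L^2(\Omega)$, their problem is
\begin{equation}\label{eq:cost}
\min J(y,u)\coloneqq\tfrac12\norm{y(T)-y_\Omega}_{L^2(\Omega)}^2+\tfrac\lambda2\norm{u}_{L^2(Q)}^2
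\end{equation}
subject to the weak form of
\begin{equation}\label{eq:state}
\partial_ty-\nabla\cdot A'(\nabla y)+\psi'(y)=u\ \text{ in }Q,\qquad
A'(\nabla y)\cdot n=0\ \text{ on }\partial\Omega,\qquad y(0)=y_0 .
\end{equation}
We recall their hypotheses.

\begin{assumptions}\label{assu}
The function $A\in C^1(\R^d)$ satisfies
$(A'(p)-A'(p'))\cdot(p-p')\ge C_A|p-p'|^2$ and $|A'(p)|\le\overline C_A|p|$ with $C_A,\overline C_A>0$.
The potential $\psi$ is bounded below and is the $C^1_{\mathrm{loc}}$-limit of functions $f_n\in C^2(\R)$ with $f_n''\in L^\infty(\R)$, $f_n''\ge-C_\psi$ and $-c\le f_n\le c(\psi+1)$.
Finally $y_0\in H^1(\Omega)$ and $\psi(y_0)\in L^1(\Omega)$.
\end{assumptions}

We use uniform grids $t_j=j\tau$ with $\tau=T/N$. Let $U_\tau\subset L^2(Q)$ consist of the functions $u_\tau$ that take a constant value $u_j\in L^2(\Omega)$ on each $I_j=(t_{j-1},t_j]$. The discrete state $y_\tau$ has the values $y_j\in H^1(\Omega)$ given by
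\begin{equation}\label{eq:scheme}
(y_j-y_{j-1},\eta)+\tau(A'(\nabla y_j),\nabla\eta)+\tau(\psi'(y_j),\eta)=\tau(u_j,\eta)
\qquad\forall\eta\in H^1(\Omega).
\end{equation}
We write $S(y_0,u)$ and $S_\tau(y_0,u_\tau)$ for the solutions of \eqref{eq:state} and \eqref{eq:scheme}, and $V(y_0)$ and $V_\tau(y_0)$ for the corresponding minimal values of $J$.

For small $\tau$ the following is proved in \cite[Sections 2 and 3]{BM}. Both state equations are uniquely solvable, and the solutions depend Lipschitz continuously on $y_0$ in $L^2(\Omega)$, uniformly in $u$ and $\tau$. For controls in a bounded subset of $L^2(Q)$ one has
\begin{equation}\label{eq:apriori}
\norm{\partial_ty}_{L^2(Q)}+\norm{y}_{L^\infty(0,T;H^1(\Omega))}+\norm{\psi'(y)}_{L^2(Q)}\le C,
\end{equation}
and the same holds for $y_\tau$ with backward differences in time. Both control problems have minimizers, and a subsequence of discrete minimizers converges to a continuous one. No rate is given.

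From \eqref{eq:apriori} one obtains the order $1/2$ for states and optimal values (Proposition~\ref{prop:half}). One might expect this to be pessimistic. The cost sees the state only at time $T$, and the equation is uniformly parabolic if $A''$ is bounded. Our main result says that the exponent nevertheless cannot be improved, even for smooth $A$, Lipschitz $y_0$ and analytic $y_\Omega$.

\begin{theorem}\label{th:main}
Let $\Omega=(0,\pi)^2$, $T,\lambda>0$ and $\beta>1/2$. Let $\psi$ be a nonnegative polynomial with a global minimizer $b$. Then there exist
\begin{itemize}[nosep]
\item a function $A\in C^\infty(\R^2)$ that satisfies Assumptions~\ref{assu} with $C_A=\frac12$, $\overline C_A=2$ and equals $\frac12|p|^2$ outside a compact subset of $\R^2\setminus\{0\}$,
\item a target $y_\Omega=b+c\cos x_2$ with $c>0$, and an open ball $\mathcal Y\subset W^{1,\infty}(\Omega)$,
\end{itemize}
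such that the following holds for $\tau=T/N\to0$.
\begin{enumerate}[label=(\alph*)]
\item For every $y_0\in\mathcal Y$ and every optimal control $\bar u$ of \eqref{eq:cost}--\eqref{eq:state},
\[
\lim_{\tau\to0}\ \tau^{-\beta}\inf_{u_\tau\in U_\tau}\norm{\bar u-u_\tau}_{L^2(Q)}=\infty .
\]
\item For every $y_0$ in a dense $G_\delta$ subset of $\mathcal Y$,
\begin{gather*}
\limsup_{\tau\to0}\ \tau^{-\beta}\,|V_\tau(y_0)-V(y_0)|=\infty,\\
\limsup_{\tau\to0}\ \tau^{-\beta}\,\norm{S_\tau(y_0,0)(T)-S(y_0,0)(T)}_{L^2(\Omega)}=\infty .
\end{gather*}
\end{enumerate}
\end{theorem}

The theorem covers $\psi=0$ and the double well $\psi(y)=\frac14(y^2-1)^2$. Higher dimensions are treated in Corollary~\ref{cor:dim}. The dependence of $A$ on $\beta$ cannot be avoided in general: for $\psi=0$ and a fixed $A$ with bounded Hessian, the uncontrolled final state converges with some order larger than $1/2$ (Proposition~\ref{prop:meyers}).

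Let us compare with earlier work. For gradient flows of convex energies, implicit Euler has order $1/2$ for data of finite energy and order one for data in the domain of the operator; see Rulla \cite{Rulla} and Nochetto, Savar\'e and Verdi \cite{NSV}. These bounds are uniform in time, and in that norm the heat equation already shows that $1/2$ is sharp for $H^1$ data. At a fixed positive time, first order is recovered for rough data in the linear case with smooth coefficients \cite{LR}, and up to logarithms in the semilinear case \cite{CT}. The counterexamples in \cite{CT,JLTW} show that semilinear problems limit this effect for methods of higher order, but they leave the order of implicit Euler intact. First order estimates for linear-quadratic control problems are given in \cite{MV}. For gradient dependent diffusion, the error estimates in \cite{AL,BDSW,KLL} assume additional regularity of the solution up to the initial time. We know of no earlier example in which implicit Euler loses a power of $\tau$ at a positive time for a smooth uniformly parabolic equation of this type.

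The construction works as follows. The initial value is a laminate of infinite order, with stripes of width $M^{-k}$ in alternating directions. While the $k$-th laminate decays, its gradient passes through a region where $A''$ is large in the direction along the stripes. The adjoint state therefore diffuses faster along some stripes than along others. This turns its curvature along the stripes into an oscillation across them. The wavelength drops by the factor $M$, but the amplitude drops only by a factor $\theta\sim(\log M)^{-8}$. The next laminate is perpendicular and repeats the process. Hence a perturbation of $y_0$ with wavelength $M^{-k}$ is still visible at time $T$, with relative size $\theta^k$. A single implicit Euler step, however, damps it by the factor $M^{-k}\tau^{-1/2}$.

Transferring a solution between frequencies by alternating two directions is familiar from Miller's counterexamples to unique continuation \cite{Miller} and from shear flows with anomalous dissipation \cite{DEIJ}. An induction over scales is central in \cite{AV}. In those works the coefficients are prescribed, whereas here an autonomous equation has to produce them. A related linear phenomenon is the failure of maximal regularity found by Bechtel, Mooney and Veraar \cite{BMV}; see Remark~\ref{rem:maxreg}.

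The paper is organized as follows. Section~\ref{sec:state} defines the data and describes the states on each scale. Section~\ref{sec:adjoint} follows the adjoint state through the scales. Theorem~\ref{th:main} is proved in Section~\ref{sec:lower}, and the upper bounds in Section~\ref{sec:upper}.

\section{Solution to the state equation with laminated initial values}\label{sec:state}

In Sections~\ref{sec:state}--\ref{sec:lower} we take $\Omega$, $T$, $\lambda$ and $\psi$ as in Theorem~\ref{th:main}. Without subscript, $(\cdot,\cdot)$ and $\norm\cdot$ refer to $L^2(\Omega)$, and $L^pL^q$ stands for $L^p(0,T;L^q(\Omega))$. Functions on $\Omega$ are extended to $\R^2$ so as to be even and $2\pi$-periodic in each variable. Our $A$ is even in each variable, so the extension of a state solves the equation on $\R^2$.

The construction has one parameter, a large integer $M$. We put
\[
L=(\log M)^2,\qquad\varepsilon=L^{-4},\qquad\Lambda=\varepsilon M^2,\qquad
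t_*=LM^{-2},\qquad\alpha=M^{-22}.
\]
Note that $\e^{-L}$ decays faster than every power of $M$. All statements are meant for $M$ sufficiently large. Until stated otherwise, constants $C,c>0$ may depend on $T,\lambda,\psi$ and the fixed profiles below, but not on $M$ or on the level $k$.

\paragraph{The potential.}
We substitute $b+\alpha y$ for the state and $\alpha u$ for the control. This replaces $A$ by $\alpha^{-2}A(\alpha\,\cdot)$ and $\psi$ by $\alpha^{-2}(\psi(b+\alpha\,\cdot)-\psi(b))$, and it multiplies $J$ by a constant. The assertions of the theorem are not affected. So we may assume that $b=0$ and
\begin{equation}\label{eq:psi}
\psi\ge0,\qquad\psi''\ge-C_\psi,\qquad\psi'(y)=\mu y+\alpha\rho(y).
\end{equation}
Here $\mu\ge0$ and $C_\psi$ do not depend on $M$, and $\rho$ is a polynomial whose degree and coefficients are bounded independently of $M$.

\paragraph{The anisotropy.}
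Fix even functions $\chi,\chi_0\in C_c^\infty(\R;[0,1])$ with $\chi=0$ on $[-1,1]$, $\chi(2)=1$, and $\chi_0=1$ near $0$. Define
\[
\gamma_0(s)=\frac{\sqrt{1+M^2\Lambda^2s^2}-1}{M^2\Lambda},\qquad\gamma=\chi_0\gamma_0,\qquad
A(p)=\tfrac12|p|^2+\chi(p_1)\gamma(p_2)+\chi(p_2)\gamma(p_1).
\]
We have $|\gamma_0'|\le1/M$, $0<\gamma_0''\le\gamma_0''(0)=\Lambda$ and $|\gamma_0'''|\le3M\Lambda^2$. Therefore $A''-I$ is a nonnegative diagonal matrix up to an error $O(1/M)$. Also $A(p)=\frac12|p|^2$ on $[-1,1]^2$ and outside a compact set. It follows that
\begin{gather}
\tfrac12I\le A''\le2\Lambda I,\qquad|A'''|\le CM^5,\qquad|A'(p)-p|\le CM^{-1}|p|,\label{eq:Abounds}\\
A'(p_1,0)=(p_1,0),\qquad A''(p_1,0)=\operatorname{diag}\bigl(1,\,1+\Lambda\chi(p_1)\bigr).\label{eq:Aaxis}
\end{gather}
Thus $A$ has the properties listed in Theorem~\ref{th:main}. It is invariant under the exchange of $p_1$ and $p_2$. By \eqref{eq:Aaxis}, the quasilinear term reduces to the Laplacian on functions of $x_1$ alone.

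\paragraph{The profiles.}
Fix a smooth, even, $2\pi$-periodic function $h$ with support in $[\pi-1,\pi+1]+2\pi\Z$ and $\max|h'|=2$, whose heat flow $H(t,\cdot)=\e^{t\partial_x^2}h$ satisfies
\begin{equation}\label{eq:H}
|\partial_xH(t,x)|\le\tfrac12\qquad\text{if }t\ge\tfrac12\text{ or }x\in[-1,1]+2\pi\Z .
\end{equation}
A sufficiently narrow bump around $\pi$ will do. Indeed, its $L^1$-norm over a period is small, and the derivative of the periodic heat kernel is bounded away from its poles. Put
\[
m=\chi(\partial_xH),\qquad\varphi(t,\cdot)=\int_t^\infty\e^{(s-t)\partial_x^2}m(s,\cdot)\dd s .
\]
The function $m\ge0$ vanishes on the set in \eqref{eq:H}, but not identically. The function $\varphi$ is smooth with bounded derivatives on $[0,\infty)\times\R$, and $-\partial_t\varphi=\partial_x^2\varphi+m$. The heat kernel $\Gamma$ on the line satisfies $\partial_x^2\Gamma(s,x)>0$ for $x^2>2s$. Hence
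\[
\partial_x^2\varphi(0,0)=\int_0^{1/2}\int_{|x|>1}\partial_x^2\Gamma(s,x)\,m(s,x)\dd x\dd s>0 ,
\]
and we can fix $c_0>0$ and $\delta\in(0,\frac14]$ with
\begin{equation}\label{eq:phi}
\partial_x^2\varphi\ge2c_0\qquad\text{on }[0,\delta]\times([-\delta,\delta]+2\pi\Z).
\end{equation}

\paragraph{The initial values.}
Let $\zeta$ be smooth, even and $2\pi$-periodic, with $0\le\zeta\le1$, $\zeta=1$ on $[0,\frac32]$ and $\zeta=0$ on $[2,\pi]$. Indices of coordinates are read modulo two, so $x_j=x_1$ for odd $j$ and $x_j=x_2$ for even $j$. Define
\[
Y^0(x)=\sum_{j\ge0}M^{-j}h(M^jx_{j+1})\prod_{i=0}^{j-1}\zeta(M^ix_{i+1}).
\]
The terms have disjoint supports, so $|Y^0|\le C$ and $|\nabla Y^0|\le3$. Moreover
\begin{equation}\label{eq:selfsim}
Y^0(x_1,x_2)=h(x_1)+M^{-1}\zeta(x_1)\,Y^0(Mx_2,Mx_1).
\end{equation}
In particular $Y^0$ has period $2\pi$ in $x_1$ and period $2\pi/M$ in $x_2$. Let $y^*$ be the function $M^{-1}Y^0(Mx)$ minus its mean value, and set
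\[
\mathcal Y=\{y_0:\norm{y_0-y^*}_{W^{1,\infty}(\Omega)}<M^{-22}\},\qquad
y_\Omega=\sigma\cos x_2,\qquad\sigma=M^{-21}.
\]

The \emph{coordinates of level} $k\ge1$ are $\xi=M^k(x_k,x_{k+1})$, with time multiplied by $M^{2k}$. For a function $v$ we write $v^k(t,\xi)=v(M^{-2k}t,x)$. For a matrix field we also exchange the two indices when $k$ is even. Given a point $z$, we denote its coordinates by $\xi_z$ and the disc $\{|\xi-\xi_z|<R\}$ by $D_R$. Let $\mathcal C_0=\R^2$ and
\[
\mathcal C_k=\{z\in\R^2: M^jz_j\in[-\delta,\delta]+2\pi\Z\text{ for }j=1,\dots,k\}.
\]
If $z\in\mathcal C_{k-1}$ and $|x-z|\le M^{1-k}$, then $h(M^jx_j)=0$ and $\zeta(M^jx_j)=1$ for $1\le j<k$. Iterating \eqref{eq:selfsim} gives
\begin{equation}\label{eq:zoom}
M^k(y^*)^k=Y^0+\text{const}\qquad\text{on }D_M .
\end{equation}

Our first tool is an energy estimate with an exponential weight, in the manner of Gaffney and Davies \cite{Davies}. It applies because the diffusion length $\sqrt{\Lambda L}=ML^{-3/2}$ is much smaller than $M$.

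\begin{lemma}\label{lem:local}
Let $R\ge M/4$, $\nu\ge0$, and let $I=(s_0,s_1)$ have length at most $2L$. Let $B$ be a measurable symmetric matrix field with eigenvalues in $[\frac12,2\Lambda]$. If $v\in L^2(I;H^1(D_R))\cap C(\bar I;L^2(D_R))$ solves
$\partial_tv-\nabla\cdot(B\nabla v+F)+\nu v=g$, then
\begin{multline*}
\sup_{t\in I}\norm{v(t)}_{L^2(D_{R/2})}+\norm{\nabla v}_{L^2(I\times D_{R/2})}\\
\le C\Bigl(\norm{v(s_0)}_{L^2(D_R)}+\norm{B^{-1/2}F}_{L^2(I\times D_R)}
+\norm{g}_{L^1(I;L^2(D_R))}+\e^{-L}\norm{v}_{L^2(I\times D_R)}\Bigr).
\end{multline*}
\end{lemma}

\begin{proof}
Put $\omega=\bigl(\exp(-\operatorname{dist}(\cdot,D_{R/2})/\sqrt{\Lambda L})-\e^{-L}\bigr)^+$.
Since $L\sqrt{\Lambda L}=M/\sqrt L<R/2$, this function has compact support in $D_R$. It satisfies $\omega\le1$, $\omega\ge\frac12$ on $D_{R/2}$, and $\Lambda|\nabla\omega|^2\le2(\omega^2+\e^{-2L})/L$. Testing with $\omega^2v$ and using Young's inequality gives, with norms in $L^2(D_R)$,
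\[
\frac{\mathrm d}{\mathrm dt}\norm{\omega v}^2+\norm{\omega B^{1/2}\nabla v}^2
\le\frac CL\norm{\omega v}^2+C\e^{-2L}\norm v^2+C\norm{B^{-1/2}F}^2+2\norm g\norm{\omega v}.
\]
Gronwall's lemma completes the proof, because $|I|\le2L$.
\end{proof}

We call $y$ \emph{admissible} if it solves the Neumann problem
\begin{equation}\label{eq:adm}
\partial_ty-\nabla\cdot A'(\nabla y)+\mu y=f,\qquad y(0)=y_0\in\mathcal Y,\qquad
\text{with }\norm f_{L^\infty L^2}\le M^{-20}.
\end{equation}
If $y_0\in\mathcal Y$ and $\norm u_{L^2(Q)}\le C$, the energy inequality bounds $y=S(y_0,u)$ in $L^\infty(0,T;H^1(\Omega))$ independently of $M$. Since $d=2$, we get $\norm{\rho(y)}_{L^\infty L^2}\le C$. Taking $f=u-\alpha\rho(y)$, we see that $S(y_0,u)$ is admissible whenever $\norm u_{L^\infty L^2}\le C\sigma$.

The next lemma shows that on each level an admissible state is one-dimensional up to a very small error.

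\begin{lemma}\label{lem:back}
Let $y$ be admissible.
\begin{enumerate}[label=(\alph*)]
\item We have $\norm{y(t_*)}\le CLM^{-22}$ and
\[
\norm{y(T)}+\norm{\nabla y}_{L^2((t_*,T)\times\Omega)}\le C\bigl(LM^{-22}+\norm f_{L^\infty L^2}\bigr).
\]
\item For each $k\ge1$ there is a smooth function $\tilde H(t,\xi_1)$ on $[t_*,2L]\times\R$, periodic in $\xi_1$ and independent of $y$, such that $|\partial_1\tilde H-\partial_1H|\le CM^{-1}t^{-1/2}$ and
\[
\norm{\nabla(M^ky^k)-(\partial_1\tilde H,0)}_{L^2((t_*,2L)\times D_{M/2})}\le M^{-19}
\qquad\text{for all }z\in\mathcal C_{k-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The solution of \eqref{eq:adm} with data $y^*$ and $f=0$ has mean zero and period $2\pi/M$ in both variables. By Poincar\'e's inequality its norm is at most $C\e^{-M^2t/2}$. By monotonicity it differs from $y$ by at most $CM^{-22}+t\norm f_{L^\infty L^2}$ in $L^2(\Omega)$. This gives the bound at $t_*$. The rest follows by testing with $y$ on $(t_*,T)$.

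(b) \emph{A periodic model.} Let $\nu=\mu M^{-2k}$, and let $Y$ solve
\begin{equation}\label{eq:model}
\partial_tY-\nabla\cdot A'(\nabla Y)+\nu Y=0,\qquad Y(0)=Y^0,
\end{equation}
on the torus $\mathbb T$ with periods $2\pi$ and $2\pi/M$. The difference of $Y$ and any of its translates in $\xi_2$ has mean zero in $\xi_2$. By monotonicity and Poincar\'e's inequality, its $L^2(\mathbb T)$-norm is at most $C\e^{-M^2t/2}$. Averaging over the translates shows that $Y(t_*/2)$ is within $C\e^{-L/4}$ of its $\xi_2$-mean in $L^2(\mathbb T)$.

Let $\tilde H$ solve $\partial_t\tilde H=\partial_1^2\tilde H-\nu\tilde H$ for $t>t_*/2$, starting from this mean. By \eqref{eq:Aaxis}, both $\tilde H$ and $\e^{-\nu t}H$ solve the equation in \eqref{eq:model}. The energy estimate for $Y-\tilde H$ yields
\begin{equation}\label{eq:YH}
\norm{\nabla(Y-\tilde H)}_{L^2((t_*,2L)\times\mathbb T)}\le C\e^{-L/4}.
\end{equation}
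The comparison principle and \eqref{eq:selfsim} give $|Y-\e^{-\nu t}H|\le C/M$. So the same bound holds for $\tilde H-\e^{-\nu t}H$ at time $t_*/2$. By the smoothing property of the heat equation,
$|\partial_1\tilde H-\e^{-\nu t}\partial_1H|\le CM^{-1}t^{-1/2}$ for $t\ge t_*$. Since $1-\e^{-\nu t}\le CLM^{-2}$ for $t\le2L$, the first claim follows.

\emph{Removing $f$.} Let $\hat y$ solve \eqref{eq:adm} with the same $y_0$ and $f=0$. Then
$\norm{\nabla(y-\hat y)}_{L^2((0,t)\times\Omega)}\le CtM^{-20}$. We take $t=2LM^{-2k}$. The change to level $k$ multiplies space-time $L^2$-norms by $M^{2k}$, and therefore
\begin{equation}\label{eq:nof}
\norm{\nabla(M^ky^k-M^k\hat y^k)}_{L^2((0,2L)\times D_M)}\le CLM^{-20}.
\end{equation}

\emph{Comparison with the model.} Let $y_{0,\ell}$ be the mollification of $y_0$ at a scale $\ell>0$. Then $|y_{0,\ell}-y_0|\le C\ell$ and $|\nabla^2y_{0,\ell}|\le C/\ell$. So the functions $\e^{-\mu t}y_{0,\ell}\pm C(\ell+\Lambda t/\ell)$ are barriers for $\hat y$. Optimizing in $\ell$ gives $|\hat y(t)-\e^{-\mu t}y_0|\le C\sqrt{\Lambda t}$.

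Choose the constant $c_z$ so that
\[
v=M^k\hat y^k-Y-\e^{-\nu t}c_z
\]
vanishes at $(0,\xi_z)$. By \eqref{eq:zoom} and the definition of $\mathcal Y$ we have $|v(0,\xi)|\le CM^{-22}|\xi-\xi_z|$ on $D_M$. Hence $\norm{v(0)}_{L^2(D_M)}\le CM^{-20}$. The barrier estimate and $|Y|\le C$ give $|v|\le CM$ on $(0,2L)\times D_M$. Finally, $v$ solves the equation of Lemma~\ref{lem:local} with $F=0$, $g=0$ and an average of $A''$ as matrix. Thus
$\norm{\nabla v}_{L^2((0,2L)\times D_{M/2})}\le CM^{-20}$. We add \eqref{eq:nof} and \eqref{eq:YH}, noting that $D_{M/2}$ meets at most $CM^3$ period cells. This proves (b).
\end{proof}

For two admissible states $y,y'$ let
\begin{equation}\label{eq:B}
B=\int_0^1A''\bigl(s\nabla y+(1-s)\nabla y'\bigr)\dd s .
\end{equation}
On level $k$ put $\tilde m=\chi(\partial_1\tilde H)$ and $\tilde B=\operatorname{diag}(1,1+\Lambda\tilde m)$. Lemma~\ref{lem:back}, \eqref{eq:Abounds} and \eqref{eq:Aaxis} give, for $z\in\mathcal C_{k-1}$,
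\begin{equation}\label{eq:Bclose}
\norm{B-I}_{L^2((t_*,T)\times\Omega)}\le M^{-12},\qquad
\norm{B^k-\tilde B}_{L^2((t_*,2L)\times D_{M/2})}\le M^{-12}.
\end{equation}
Since $M^{-1}t_*^{-1/2}=L^{-1/2}$ is small, \eqref{eq:H} implies that on $[t_*,2L]\times\R$
\begin{equation}\label{eq:mtilde}
|\tilde m-m|\le CM^{-1}t^{-1/2},\qquad
\tilde m=0\ \text{ if }t\ge\tfrac12\text{ or }\xi_1\in[-1,1]+2\pi\Z .
\end{equation}

\section{Growth of the adjoint state in the initial layer}\label{sec:adjoint}

In this section $B$ is given by \eqref{eq:B} for two admissible states, and $P$ is the energy solution of the backward Neumann problem
\begin{equation}\label{eq:P}
-\partial_tP=\nabla\cdot(B\nabla P)+g,\qquad\text{where }\ \norm{P(T)}\le C,\quad\norm g_{L^4L^2}\le M^{-20}.
\end{equation}
Then $\norm P_{L^\infty L^2}+\norm{\nabla P}_{L^2(Q)}\le C$. We call a solution of $-\partial_tv=\Delta v$ \emph{caloric}, and we apply Lemma~\ref{lem:local} with time reversed.

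Let $v^\sharp$ denote the spatial mollification of $v$ at scale $M^{-4}$. In two dimensions,
\begin{equation}\label{eq:moll}
\norm{v-v^\sharp}_{L^2}\le CM^{-4}\norm{\nabla v}_{L^2},\qquad
\norm{(\nabla\cdot F)^\sharp}_{L^2}\le CM^8\norm F_{L^1}.
\end{equation}
The same holds locally, with a slightly larger domain on the right. We first treat times after the initial layer.

\begin{lemma}\label{lem:heat}
It holds that $\norm{P-\e^{(T-t)\Delta}P(T)}_{L^2((t_*,T)\times\Omega)}\le CM^{-4}$.
\end{lemma}

\begin{proof}
The difference $v$ satisfies $v(T)=0$, $\norm{\nabla v}_{L^2(Q)}\le C$ and
$-\partial_tv=\Delta v+\nabla\cdot F+g$ with $F=(B-I)\nabla P$. By \eqref{eq:Bclose}, $\norm F_{L^1((t_*,T)\times\Omega)}\le CM^{-12}$. Mollifying the equation and using \eqref{eq:moll} gives $\norm{v^\sharp(t)}\le CM^{-4}$ for $t\ge t_*$. The first estimate in \eqref{eq:moll} controls $v-v^\sharp$.
\end{proof}

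We now formulate the property that passes from one level to the next. It involves a constant $K$, the larger of the numbers $K_0$ and $K_1$ in the next two proofs. Neither of them depends on $M$ or on $K$.

\begin{definition}\label{def:curved}
We say that $P$ is \emph{curved at $(k,z)$ with amplitude} $a>0$ if there are $c'\in\R$, $s_0\in[L,2L]$ and a smooth function $\Phi$ on $\R^2$ with bounded derivatives of all orders, such that
\[
\norm\Phi_{C^4(\R^2)}\le K,\qquad\partial_2^2\Phi(0)=1,
\]
and such that $v=(P^k-c')/a$ and $\Phi_M(\xi)=\Phi((\xi-\xi_z)/M)$ satisfy
\begin{equation}\label{eq:curved}
\norm{v(s_0)-\Phi_M}_{L^2(D_{M/4})}\le M^{-1},\qquad
\norm v_{L^2((0,s_0)\times D_{M/4})}\le M^3 .
\end{equation}
\end{definition}

Let $\Omega_0=[\frac\pi6,\frac\pi3]^2$.

\begin{lemma}\label{lem:start}
There is $\delta_T\in(0,1]$, depending only on $T$, with the following property. If $\norm{P(T)+\cos x_2}\le\delta_T$, then for every $z\in\Omega_0$ the function $P$ is curved at $(1,z)$ with an amplitude $a\ge\frac14\e^{-T}$.
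\end{lemma}

\begin{proof}
By Lemma~\ref{lem:heat} there is $s_1\in(t_*,2t_*)$ such that $\hat P=\e^{(T-s_1)\Delta}P(T)$ satisfies
$\norm{P(s_1)-\hat P}\le CM^{-4}t_*^{-1/2}\le CM^{-3}$. Since $T-s_1\ge T/2$,
\[
\norm{\hat P+\e^{-(T-s_1)}\cos x_2}_{C^4}\le C(T)\,\delta_T .
\]
For small $\delta_T$ this gives $a\coloneqq\partial_2^2\hat P(z)\ge\frac14\e^{-T}$. Take $c'=0$, $s_0=M^2s_1$ and $\Phi=\hat P(z+\cdot)/a$. Then $\norm\Phi_{C^4}\le K_0$, with $K_0$ depending only on $T$. The two norms in \eqref{eq:curved} are at most $CM\cdot M^{-3}$ and $CM^2\sqrt{s_1}$, respectively.
\end{proof}

The following lemma is the core of the proof.

\begin{lemma}\label{lem:step}
Let $P$ be curved at $(k,z)$ with amplitude $a\ge M^{-k/2}$.
\begin{enumerate}[label=(\alph*)]
\item In the notation of Definition~\ref{def:curved},
$\ \sup_{0\le t\le s_0}\norm{v(t)-\Phi_M}_{L^2(D_{M/8})}\le CM/L$.
\item If $z\in\mathcal C_k$, then $P$ is curved at $(k+1,z)$ with an amplitude of at least $c_0\varepsilon a$.
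\end{enumerate}
\end{lemma}

\begin{proof}
The function $v$ solves $-\partial_tv=\nabla\cdot(B^k\nabla v)+\hat g$ with $\hat g=M^{-2k}g^k/a$. By scaling and H\"older's inequality in time,
\[
\norm{\hat g}_{L^1(0,2L;L^2(D_M))}\le Ca^{-1}M^k(2LM^{-2k})^{3/4}\norm g_{L^4L^2}\le M^{-19}.
\]

(a) Apply Lemma~\ref{lem:local} to $v-\Phi_M$ on $(0,s_0)\times D_{M/4}$, with $F=B^k\nabla\Phi_M$. The term containing $F$ is at most $C\sqrt{\Lambda L}\le CM/L$. By \eqref{eq:curved} the other terms are at most $C/M$.

(b) \emph{Step 1: the laminated equation.} Let $\tilde v$ be the bounded solution of
\[
-\partial_t\tilde v=\nabla\cdot(\tilde B\nabla\tilde v)=\Delta\tilde v+\Lambda\tilde m\,\partial_2^2\tilde v
\quad\text{on }(t_*,s_0)\times\R^2,\qquad\tilde v(s_0)=\Phi_M .
\]
The coefficients do not depend on $\xi_2$. So the maximum principle gives $|\partial_2^j\tilde v|\le KM^{-j}$ for $j\le4$. Duhamel's formula reads
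\begin{equation}\label{eq:duhamel}
\tilde v(t)=\e^{(s_0-t)\Delta}\Phi_M+\int_t^{s_0}\e^{(s-t)\Delta}\bigl(\tilde m\,\Lambda\partial_2^2\tilde v\bigr)(s)\dd s,
\end{equation}
and by \eqref{eq:mtilde} only times $s<\frac12$ contribute to the integral. It follows that $|\nabla\tilde v|\le C$. Differentiating \eqref{eq:duhamel} twice in $\xi_2$, and using $\partial_2^2\Phi(0)=1$ and $\Lambda=\varepsilon M^2$, we get
\[
|\Lambda\partial_2^2\tilde v(s,\xi)-\varepsilon|\le C\varepsilon\Bigl(\varepsilon+\frac{|\xi-\xi_z|+\sqrt L}M\Bigr).
\]
We insert this into \eqref{eq:duhamel}. On $D_1$ the first term there equals $\Phi(0)+O(\sqrt L/M)$. By \eqref{eq:mtilde}, replacing $\tilde m$ by $m$ costs $O(\varepsilon/M)$. Hence
\begin{equation}\label{eq:expansion}
|\tilde v(t,\xi)-\Phi(0)-\varepsilon\varphi(t,\xi_1)|\le C\varepsilon^2\qquad\text{on }(t_*,1)\times D_1 .
\end{equation}

\emph{Step 2: comparison with $v$.} Apply Lemma~\ref{lem:local} to $v-\tilde v$ on $(t_*,s_0)\times D_{M/4}$, with $F=(B^k-\tilde B)\nabla\tilde v$. By \eqref{eq:Bclose} and \eqref{eq:curved} the right-hand side is at most $C/M$. On the cylinder $Z=(t_*,1)\times D_{3/4}$ we thus obtain
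\begin{equation}\label{eq:onZ}
\norm{v-\Phi(0)-\varepsilon\varphi}_{L^2(Z)}\le C\varepsilon^2,\qquad\norm{\nabla v}_{L^2(Z)}\le C .
\end{equation}

\emph{Step 3: smoothing of the error.} Since $z\in\mathcal C_k$ and $\delta\le\frac14$, we have $\xi_1\in[-1,1]+2\pi\Z$ on $Z$. So $m=\tilde m=0$ on $Z$. Hence $\varphi$ is caloric there, and
\[
-\partial_tv=\Delta v+\nabla\cdot F+\hat g,\qquad F=(B^k-I)\nabla v,\qquad\norm F_{L^1(Z)}\le CM^{-12}.
\]
Let $v_1$ solve $-\partial_tv_1-\Delta v_1=\mathbf 1_{D_{1/2}}(\nabla\cdot F+\hat g)^\sharp$ on $(t_*,1)\times\R^2$ with $v_1(1)=0$. Then $\hat v=v^\sharp-v_1$ is caloric on $Z'=(t_*,1)\times D_{1/2}$. By \eqref{eq:moll}, $\norm{v-\hat v}_{L^2(Z')}\le CM^{-4}$. So we can choose $s_1\in(t_*,2t_*)$ with
\begin{equation}\label{eq:slice}
\norm{v(s_1)-\hat v(s_1)}_{L^2(D_{1/2})}\le CM^{-3}.
\end{equation}
By \eqref{eq:onZ}, the caloric function $\hat v-\Phi(0)-\varepsilon\varphi$ has norm at most $C\varepsilon^2$ in $L^2(Z')$. The interior estimates for the backward heat equation on $(s_1,1)\times D_{1/2}$ give
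\begin{equation}\label{eq:C4}
\norm{\hat v(s_1)-\Phi(0)-\varepsilon\varphi(s_1)}_{C^4(D_{3/8})}\le C\varepsilon^2 .
\end{equation}
Together with \eqref{eq:phi} this shows $a_*\coloneqq\partial_1^2\hat v(s_1,\xi_z)\ge c_0\varepsilon$.

\emph{Step 4: change of level.} Fix a smooth cutoff $\chi_1$ that equals one for $|\eta|\le\frac14$ and has support in $\{|\eta|<\frac38\}$. Put
\[
\Phi^+(\eta)=a_*^{-1}\chi_1(\eta)\bigl(\hat v(s_1,\xi_z+(\eta_2,\eta_1))-\Phi(0)\bigr).
\]
Then $\partial_2^2\Phi^+(0)=1$. Once the right-hand side of \eqref{eq:C4} is below $\varepsilon$, we have $\norm{\Phi^+}_{C^4}\le K_1$, where $K_1$ depends only on $\chi_1$, $\varphi$ and $c_0$.

The coordinates of level $k+1$ are $M(\xi_2,\xi_1)$. Their disc of radius $M/4$ is the present $D_{1/4}$. We take the amplitude $a_*a$, the constant $c'+a\Phi(0)$, the time $M^2s_1\in[L,2L]$ and the function $\Phi^+$. By \eqref{eq:slice}, the first norm in \eqref{eq:curved} on level $k+1$ is at most $CM\cdot M^{-3}/\varepsilon\le M^{-1}$. By part (a), the second is at most $CM^2\sqrt{s_1}\,M/\varepsilon\le M^3$.
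\end{proof}

We collect the contributions of all points of $\mathcal C_{k-1}$ in one test function. Put
\[
\theta=\frac{c_0\delta}{2\pi}\,\varepsilon .
\]

\begin{proposition}\label{prop:amp}
There are vector fields $W_k\in C_c^\infty(\Omega)^2$, $k\ge1$, independent of $B$ and $P$, such that $w_k=\nabla\cdot W_k$ satisfies
\begin{equation}\label{eq:w}
|W_k|\le CM^{1-k},\qquad|w_k|\le C,\qquad|\nabla w_k|\le CM^{k-1},
\end{equation}
and such that every solution of \eqref{eq:P} with $\norm{P(T)+\cos x_2}\le\delta_T$ obeys
\[
(P(t),w_k)\ge c\,\theta^k\qquad\text{for }0\le t\le M^{-2k}.
\]
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:start} and~\ref{lem:step} and induction, $P$ is curved at $(k,z)$ for every $z\in\mathcal C_{k-1}\cap\Omega_0$, with an amplitude
\[
a\ge\tfrac14\e^{-T}(c_0\varepsilon)^{k-1}\ge M^{-k/2}.
\]
Choose $r_0\in(0,\frac18]$, depending only on $K$, so that $\partial_2^2\Phi\ge\frac12$ on $\{|\eta|\le r_0\}$ for all $\Phi$ as in Definition~\ref{def:curved}. Fix a smooth $\Theta\ge0$ with support in this disc and integral one. Let $\ell=M^{1-k}$, and let $Z_k$ be a maximal $\ell$-separated subset of $\mathcal C_{k-1}\cap\Omega_0$. Set
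\[
w_k(x)=\sum_{z\in Z_k}(\partial_2^2\Theta)\Bigl(\frac{x_k-z_k}\ell,\frac{x_{k+1}-z_{k+1}}\ell\Bigr).
\]
The terms have disjoint supports in $\Omega$. Integrating once in $x_{k+1}$ defines $W_k$, and \eqref{eq:w} follows. By Lemma~\ref{lem:step}(a), for $t\le M^{-2k}$ the contribution of $z$ to $(P(t),w_k)$ is
\[
a\ell^2\int v(M^{2k}t,\xi_z+M\eta)\,\partial_2^2\Theta(\eta)\dd\eta
\ge a\ell^2\Bigl(\int\Theta\,\partial_2^2\Phi\dd\eta-\frac CL\Bigr)\ge\frac{a\ell^2}4 .
\]

It remains to count the points. In an interval of length at least $8\pi M^{-j}$, the complete intervals $M^{-j}(2\pi n+[-\delta,\delta])$, $n\in\Z$, occupy a fraction of at least $\delta/(2\pi)$. Each of them is longer than $8\pi M^{-j-2}$, so the argument can be repeated two levels later in the same coordinate. Therefore
\[
\pi\ell^2\,\#Z_k\ge|\mathcal C_{k-1}\cap\Omega_0|\ge(\delta/2\pi)^{k-1}|\Omega_0| .
\]
Summing over $z$ finishes the proof.
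\end{proof}

\section{Lower bounds for the optimal controls and values}\label{sec:lower}

Let $y,y'$ be states with initial values in $\mathcal Y$ and controls of norm at most $C$ in $L^2(Q)$. Define $B$ by \eqref{eq:B} and put $\kappa=\int_0^1\rho'(sy+(1-s)y')\dd s$. Then $\norm\kappa_{L^\infty L^4}\le C$ and $\mu+\alpha\kappa\ge-C_\psi$. The \emph{adjoint state} of the pair $(y,y')$ with terminal value $q_T$ is the solution of the Neumann problem
\[
-\partial_tq-\nabla\cdot(B\nabla q)+(\mu+\alpha\kappa)q=0,\qquad q(T)=q_T .
\]
The energy estimate and Ladyzhenskaya's inequality give
\begin{equation}\label{eq:qbound}
\norm q_{L^\infty L^2}+\norm{\nabla q}_{L^2(Q)}+\norm q_{L^4(Q)}\le C\norm{q_T}.
\end{equation}
If $y$ and $y'$ have the same control, then
\begin{equation}\label{eq:duality}
(y(T)-y'(T),q_T)=(y(0)-y'(0),q(0)).
\end{equation}
If both are admissible and $\norm{q_T}\le C$, then $P=\e^{\mu(T-t)}q$ solves \eqref{eq:P}. Indeed $g=-\alpha\kappa P$, and so $\norm g_{L^4L^2}\le C\alpha\le M^{-20}$.

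We first locate the optimal pairs well enough to apply Proposition~\ref{prop:amp}. No uniqueness of minimizers is needed.

\begin{lemma}\label{lem:opt}
Let $y_0\in\mathcal Y$, let $(\bar y,\bar u)$ be optimal, and put $r=\bar y(T)-y_\Omega$. Let $\bar q$ be the adjoint state of $(\bar y,\bar y)$ with terminal value $r$. Then $\bar u=-\bar q/\lambda$ and $\norm{\bar u}_{L^\infty L^2}\le C\sigma$. Moreover
\[
\Bigl\|\frac r{c_\lambda\sigma}+\cos x_2\Bigr\|\le\delta_T,\qquad\text{where }\
c_\lambda=\Bigl(1+\frac1\lambda\int_0^T\e^{-2(1+\mu)t}\dd t\Bigr)^{-1}.
\]
\end{lemma}

\begin{proof}
Comparison with $u=0$ and Lemma~\ref{lem:back}(a) give $V(y_0)\le C\sigma^2$. Hence $\norm r+\norm{\bar u}_{L^2(Q)}\le C\sigma$.

For $u\in L^2(Q)$ and small $s\ne0$ let $y_s=S(y_0,\bar u+su)$. The quotients $v_s=(y_s-\bar y)/s$ are bounded in $L^\infty L^2\cap L^2(0,T;H^1(\Omega))$, and so in $L^4(Q)$. Let $B_s,\kappa_s$ belong to the pair $(y_s,\bar y)$, and $\bar B,\bar\kappa$ to $(\bar y,\bar y)$. Then
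\[
(v_s(T),r)=\int_Qu\bar q-\int_Q(B_s-\bar B)\nabla v_s\cdot\nabla\bar q-\alpha\int_Q(\kappa_s-\bar\kappa)v_s\bar q .
\]
As $s\to0$, the matrices $B_s$ are bounded and converge to $\bar B$ in measure, and $\kappa_s\to\bar\kappa$ in $L^2(Q)$. So the last two terms vanish in the limit, and optimality yields $\lambda\bar u+\bar q=0$. By \eqref{eq:qbound}, $\norm{\bar u}_{L^\infty L^2}\le C\sigma$. In particular $\bar y$ is admissible.

Below, $o(\sigma)$ refers to $M\to\infty$ and is uniform in $y_0$ and in the optimal pair. Lemma~\ref{lem:heat}, applied to $\e^{\mu(T-t)}\bar q/\sigma$, shows that
\[
\bar u=-\lambda^{-1}\e^{(T-t)(\Delta-\mu)}r+o(\sigma)\qquad\text{in }L^2((t_*,T)\times\Omega).
\]
We write the state equation as
\[
\partial_t\bar y-\Delta\bar y+\mu\bar y=\bar u-\alpha\rho(\bar y)+\nabla\cdot\bigl(A'(\nabla\bar y)-\nabla\bar y\bigr).
\]
By Lemma~\ref{lem:back}(a), $\norm{\bar y(t_*)}=o(\sigma)$ and $\norm{\nabla\bar y}_{L^2((t_*,T)\times\Omega)}\le C\sigma$. In view of \eqref{eq:Abounds} and $\alpha=\sigma/M$, the last two terms on the right contribute $o(\sigma)$ to $\bar y(T)$. Duhamel's formula on $(t_*,T)$ now gives
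\[
\Bigl(I+\frac1\lambda\int_0^T\e^{2t(\Delta-\mu)}\dd t\Bigr)r=-\sigma\cos x_2+o(\sigma)\qquad\text{in }L^2(\Omega).
\]
The operator on the left is self-adjoint and at least $I$. It has the eigenfunction $\cos x_2$ with eigenvalue $1/c_\lambda$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $\theta$ is a fixed multiple of $(\log M)^{-8}$ and $\beta>1/2$, we can fix $M$ so large that all previous results hold and
\begin{equation}\label{eq:choiceM}
\theta<1<M\theta,\qquad(M\theta)^{-2\beta}<\theta/M .
\end{equation}
From now on constants may depend on $M$. Given $\tau$, let $k=k(\tau)$ be the least positive integer with
\begin{equation}\label{eq:choicek}
k(M\theta)^{-k}\le\sqrt\tau .
\end{equation}
Then $\tau\ge M^{-2k}$, and $k\to\infty$ as $\tau\to0$. By the minimality of $k$ and \eqref{eq:choiceM},
\begin{equation}\label{eq:small}
\tau^\beta\le Ck^{2\beta}(M\theta)^{-2\beta k}=o\bigl(k^{-1}(\theta/M)^k\bigr).
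\end{equation}

\emph{Optimal controls.} Let $G(t)=-(\bar u(t),w_k)$. By Lemma~\ref{lem:opt} and Proposition~\ref{prop:amp} we have $G\ge c\theta^k$ on $[0,M^{-2k}]$. On the other hand $G=-\lambda^{-1}(\nabla\bar q,W_k)$, so $\norm G_{L^2(0,T)}\le CM^{-k}$.

For $u_\tau\in U_\tau$, the function $-(u_\tau(t),w_k)$ equals a constant $G_1$ on $(0,\tau)$. If $G_1\le\frac c2\theta^k$, then $\norm{G-G_1}_{L^2(0,\tau)}\ge\frac c2\theta^kM^{-k}$. Otherwise \eqref{eq:choicek} gives
\[
\norm{G-G_1}_{L^2(0,\tau)}\ge\tfrac c2\theta^k\sqrt\tau-CM^{-k}\ge\bigl(\tfrac c2k-C\bigr)M^{-k}.
\]
Since $\norm{w_k}\le C$, in both cases $\norm{\bar u-u_\tau}_{L^2(Q)}\ge c(\theta/M)^k$ for small $\tau$. With \eqref{eq:small} this proves (a).

\emph{A perturbation that the scheme hardly sees.} Fix $y_0\in\mathcal Y$ and put
\[
y_0'=y_0-\eta w_k,\qquad\eta=k^{-1}M^{-k}.
\]
By \eqref{eq:w}, $y_0'\to y_0$ in $W^{1,\infty}(\Omega)$ as $\tau\to0$. In particular $y_0'\in\mathcal Y$ for small $\tau$. Let $v_j$ be the difference of the discrete states with initial values $y_0$ and $y_0'$ and with the same arbitrary control. Testing the first step with $v_1$ gives
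\[
(1-C_\psi\tau)\norm{v_1}^2+\tfrac\tau2\norm{\nabla v_1}^2\le\eta(w_k,v_1)
\le\frac{\eta^2}{2\tau}\norm{W_k}^2+\tfrac\tau2\norm{\nabla v_1}^2 .
\]
The later steps give $(1-C_\psi\tau)\norm{v_j}\le\norm{v_{j-1}}$. Hence, by \eqref{eq:choicek},
\begin{equation}\label{eq:blind}
\norm{v_N}\le C\eta M^{-k}\tau^{-1/2}\le C\eta\theta^k/k .
\end{equation}
The function $\sqrt{2J}$ is $1$-Lipschitz in the final state, and $V_\tau$ is bounded on $\mathcal Y$ uniformly in $\tau$. Therefore also
\begin{equation}\label{eq:blindV}
|V_\tau(y_0)-V_\tau(y_0')|\le C\eta\theta^k/k .
\end{equation}

\emph{The continuous problem does see it.} Let $(\bar y,\bar u)$ be optimal for $y_0$, let $r=\bar y(T)-y_\Omega$, and put $y'=S(y_0',\bar u)$. Both $\bar y$ and $y'$ are admissible. We apply Proposition~\ref{prop:amp} to the adjoint state of $(\bar y,y')$ with terminal value $r/(c_\lambda\sigma)$, which Lemma~\ref{lem:opt} permits. By \eqref{eq:duality}, $(\bar y(T)-y'(T),r)\ge c\eta\theta^k$. Also $\norm{\bar y(T)-y'(T)}\le C\eta$. Thus
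\[
V(y_0')\le J(y',\bar u)\le V(y_0)-c\eta\theta^k+C\eta^2 .
\]
Here $\eta=o(\theta^k)$, since $M\theta>1$. In the same way, the control $u=0$ and the terminal value $-\cos x_2$ give
\[
\norm{S(y_0,0)(T)-S(y_0',0)(T)}\ge c\eta\theta^k .
\]

Let $E_\tau(y_0)$ denote either of the two errors in (b). Combining the last two displays with \eqref{eq:blind} and \eqref{eq:blindV}, we find for all small $\tau$ that
\[
E_\tau(y_0)+E_\tau(y_0')\ge c\eta\theta^k=ck^{-1}(\theta/M)^k .
\]
By \eqref{eq:small}, $\tau^{-\beta}\max\{E_\tau(y_0),E_\tau(y_0')\}\to\infty$.

\emph{Conclusion.} Each $E_\tau$ is continuous on $\mathcal Y$. So for large $n$ the set
\[
\{y_0\in\mathcal Y:E_\tau(y_0)\le n\tau^\beta\text{ for all }\tau=T/N\le1/n\}
\]
is closed in $\mathcal Y$. By what we just proved, it has no interior point. Baire's theorem, applied to these sets for both errors, gives (b).
\end{proof}

The examples carry over to higher dimensions. Since the control problem is not convex, we have to exclude that the additional variables lower the cost.

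\begin{corollary}\label{cor:dim}
Let $d\ge3$, and let $l>0$ satisfy $C_\psi l^2\le\pi^2/4$. On $(0,\pi)^2\times(0,l)^{d-2}$ consider the anisotropy $A(p_1,p_2)+\frac12\sum_{i\ge3}p_i^2$ and the data of Theorem~\ref{th:main}, extended constantly in $x''=(x_3,\dots,x_d)$. Then the limits in (a) and (b) hold for the same initial values.
\end{corollary}

\begin{proof}
Let $y$ be the state for an arbitrary control $u$, reflected evenly in $x''$. We test with second difference quotients in $x_i$ for $i\ge3$. The time derivative and the term with $A$ have a favourable sign, because $y_0$ does not depend on $x''$ and $A'$ is monotone. Passing to the limit and summing over $i$ gives $\Delta''y\in L^2(Q)$ and
\[
\norm{\Delta''y}_{L^2(Q)}^2\le C_\psi\norm{\nabla''y}_{L^2(Q)}^2-\int_Qu\,\Delta''y .
\]
Poincar\'e's inequality gives $\norm{\nabla''y}_{L^2(Q)}\le\frac l\pi\norm{\Delta''y}_{L^2(Q)}$. Hence
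\[
\norm{u+\Delta''y}_{L^2(Q)}^2\le\norm u_{L^2(Q)}^2-\tfrac12\norm{\Delta''y}_{L^2(Q)}^2 .
\]
For almost every $x''$, the slice of $y$ is a planar state with control $u+\Delta''y$. Conversely, planar pairs extend constantly in $x''$. So the optimal value is $l^{d-2}V(y_0)$, and optimal pairs are extensions of planar optimal pairs. The same computation applies to \eqref{eq:scheme}. The uncontrolled states are independent of $x''$ by uniqueness. All claims now follow from the planar case.
\end{proof}

\section{Upper bounds for the discretization error}\label{sec:upper}

Two estimates delimit Theorem~\ref{th:main} from the other side. The first is a simple case of the theory in \cite{NSV}. We include the proof to cover the controls and the nonconvex potential. In this section $\Omega\subset\R^d$ is any bounded Lipschitz domain, $\Pi$ is the $L^2$-projection onto $U_\tau$, and $\hat y_\tau$ is the piecewise linear interpolant of $y_0,\dots,y_N$.

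\begin{proposition}\label{prop:half}
Let Assumptions~\ref{assu} hold and let $\tau$ be small. For $u$ in a bounded subset of $L^2(Q)$,
\[
\norm{S(y_0,u)(T)-S_\tau(y_0,\Pi u)(T)}\le C\tau^{1/2}.
\]
Moreover $|V(y_0)-V_\tau(y_0)|\le C\tau^{1/2}$.
\end{proposition}

\begin{proof}
Let $y=S(y_0,u)$ and $y_\tau=S_\tau(y_0,\Pi u)$. We subtract the equations, test with $y-y_\tau$ and integrate up to $t_j$. This gives
\begin{multline*}
\tfrac12\norm{y(t_j)-y_j}^2\le\int_0^{t_j}\Bigl(\bigl(\partial_t(y-\hat y_\tau),y_\tau-\hat y_\tau\bigr)\\
+(u-\Pi u,y-\Pi y)+C_\psi\norm{y-y_\tau}^2\Bigr)\dd t .
\end{multline*}
By \eqref{eq:apriori}, $y_\tau-\hat y_\tau$ and $y-\Pi y$ are $O(\tau)$ in $L^2(Q)$. So the first two terms contribute $O(\tau)$. The third contributes at most $C\tau^2+2C_\psi\tau\sum_{i\le j}\norm{y(t_i)-y_i}^2$. The discrete Gronwall lemma gives the first claim. The second follows by choosing for $u$ a continuous and then a discrete optimal control, since $\norm{\Pi u}_{L^2(Q)}\le\norm u_{L^2(Q)}$.
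\end{proof}

The exponent in Theorem~\ref{th:main}(a) is sharp as well. There $\bar u=-\bar q/\lambda$ lies in $L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$, and so
\[
\norm{\bar u-\Pi\bar u}_{L^2(Q)}^2\le
\norm{\bar u-\Pi\bar u}_{L^2(0,T;H^1(\Omega))}\norm{\bar u-\Pi\bar u}_{L^2(0,T;H^1(\Omega)')}\le C\tau .
\]

The second estimate explains why $A$ depends on $\beta$. We use the following extrapolation of Lions' theorem (\cite[Theorem 4.2]{DER}, see also \cite[Theorem 2.2]{BMV}). For a measurable family of uniformly bounded and coercive forms on $H^1(\Omega)$ there is $r>2$, depending only on these bounds and on $\Omega$, such that the solution with zero initial value depends boundedly in $L^r(0,T;H^1(\Omega))$ on the right-hand side in $L^r(0,T;H^1(\Omega)')$.

\begin{proposition}\label{prop:meyers}
Let Assumptions~\ref{assu} hold with $\psi=0$, and let $A\in C^2(\R^d)$ have a bounded Hessian. Then there is $r>2$ such that
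$\norm{S(y_0,0)(T)-S_\tau(y_0,0)(T)}\le C\tau^{1-1/r}$.
\end{proposition}

\begin{proof}
Put $d_j=y_j-y_{j-1}$. Testing \eqref{eq:scheme} with $d_j$ and using the strong convexity of $A$ gives
$\sum_j(\tau^{-1}\norm{d_j}^2+\norm{\nabla d_j}^2)\le C$. The difference of two consecutive steps yields
\[
\norm{d_j}^2-\norm{d_{j-1}}^2+2C_A\tau\norm{\nabla d_j}^2\le0\qquad(j\ge2).
\]
Multiplying by $j-1$ and summing, we obtain $\sum_jj\norm{\nabla d_j}^2\le C$. Consequently
\begin{equation}\label{eq:weighted}
\int_0^T(t+\tau)\norm{\nabla(\hat y_\tau-y_\tau)}^2\dd t\le C\tau^2 .
\end{equation}
Let $B$ be defined as in \eqref{eq:B} for $y=S(y_0,0)$ and $y_\tau$. Let $q$ solve the Neumann problem $-\partial_tq=\nabla\cdot(B\nabla q)$ with $\norm{q(T)}=1$. Then
\[
(y(T)-y_N,q(T))=-\int_QB\nabla(\hat y_\tau-y_\tau)\cdot\nabla q .
\]
The quoted result, applied backward in time to $(T-t)q$ and the forms $(B\nabla\cdot,\nabla\cdot)+(\cdot,\cdot)$, bounds $\nabla q$ in $L^r(0,T/2;L^2(\Omega))$. H\"older's inequality and the energy estimate then give $\int_0^T(t+\tau)^{-1}\norm{\nabla q}^2\dd t\le C\tau^{-2/r}$. We conclude with \eqref{eq:weighted} and the Cauchy--Schwarz inequality.
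\end{proof}

\begin{remark}\label{rem:maxreg}
The construction also shows that the exponent $r$ above can be forced arbitrarily close to $2$ by real symmetric coefficients on the square. Take $\psi=0$, $y=y'=S(y^*,0)$, $g=0$ and $P(T)=-\cos x_2$ in Proposition~\ref{prop:amp}. Then $\norm{\nabla P(t)}\ge c(M\theta)^k$ for $t\le M^{-2k}$. For any given $r>2$ and large $M$, it follows that $\nabla P\notin L^r(0,T/2;L^2(\Omega))$. Yet $(T-t)P$ has terminal value zero and a right-hand side in $L^\infty L^2$. The counterexamples in \cite{BMV} have complex coefficients that are not hermitian, and this restriction is listed there among the remaining issues.
\end{remark}

\begin{remark}
The proof needs two space directions and an anisotropy that is not $2$-homogeneous. Assumptions~\ref{assu} admit such functions in order to include regularized anisotropies. We make no claim for $d=1$ or for homogeneous $A$. The lower bounds come from the first time step, so they do not exclude better rates on grids that are graded towards $t=0$.
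\end{remark}

\end{document}
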